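# Exponential Bounds for Undirected Multicommodity Network Design and Exact Flow Sparsifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When one commodity is sent through a network whose capacity is bought in batches, some optimal solution uses fewer than $2k$ paths, where $k$ is the number of batches needed to hold the demand. We determine what becomes of this bound for several splittable commodities on an undirected network without flow costs. We show that $2^{O(k\log k)}$ paths always suffice, whatever the size of the network. We also construct instances with eight commodities and rational demands in which every optimal solution needs $2^{\Omega(k)}$ paths.

The same arguments nearly determine the size of exact flow sparsifiers. If an undirected network has integer capacities, of total value $c$ at its terminals, then a contraction of it with $2^{O(c\log c)}$ nonterminal nodes carries exactly the same demands. Conversely, there are such networks with twelve terminals for which every network carrying exactly the same demands has $2^{\Omega(c)}$ nodes. Multicommodity flows therefore need exponentially larger sparsifiers than cuts, for which $O(c^3)$ nodes are known to suffice.

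**Key words and phrases:** network design, multicommodity flow, exact flow sparsifier, turn nodes, fractionality.

## 1 Introduction

We study the one facility, multicommodity network design problem $OFMC$. We are given an undirected graph $G=(V,E)$ and $K$ commodities. Commodity $i$ has a demand $d_i>0$ between two terminals, and its flow may be split arbitrarily. We scale the batch size to one, and a batch on edge $e$ costs $w_e\ge0$. There are no flow costs. If $\mathcal P_i$ is the set of paths joining the terminals of commodity $i$, the problem is

$$\text{Min}\ \sum_{e\in E} w_ey_e$$

s.t.

$$\sum_{P\in\mathcal P_i}f_P=d_i\qquad\text{for } i=1,\dots,K \tag{1}$$

$$\sum_{P\ni e}f_P\le y_e\qquad\text{for } e\in E \tag{2}$$

$$y,f\ge0;\ y\text{ integer}.$$

Let $k=\sum_i\lceil d_i\rceil$. Magnanti, Mirchandani and Vachani (1995) study the version with a second facility of integer size $C$. Our bounds also apply to it, with $k$ counted in small batches. For the lower bound, we price the second facility at $Cw_e$.

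For one commodity, Chopra, Gilboa and Sastry (1998) and Sastry (1998) base exact algorithms and extended formulations on a description of optimal solutions. A single free path carries the remainder of the demand, and full batches restore the balance at the nodes where this path turns. Such a solution decomposes into at most $2k-1$ paths, even with directed arcs and flow costs. We ask whether a comparable description exists for several commodities. With integer data, two commodities admit half integer flows (Hu (1963)), while for three there is no fixed denominator that works for all demands (Lomonosov (1985)).

The question is closely related to *flow sparsifiers*, introduced by Leighton and Moitra (2010). An *exact flow sparsifier* of a network is another network on the same terminals in which exactly the same demand vectors are feasible. Suppose that capacities are integers, and let $c$ be the total capacity of the edges incident with terminals.

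Kratsch and Wahlström (2020) preserve all terminal cuts exactly with $O(c^3)$ nodes, and Wahlström (2022) preserves all multicuts with quasipolynomially many. Chuzhoy (2012) preserves multicommodity flows within a constant factor with $c^{O(\log\log c)}$ nodes. Limits of approximate sparsifiers obtained by contraction are studied by Chen and Tan (2024) and Chen, Tan and Yang (2026).

Two results on exact flows are closest to ours. Krauthgamer and Mosenzon (2023) show that the size of an exact flow sparsifier is not bounded by any function of the number of terminals. Their lower bound grows only polylogarithmically with $c$. Seymour (2015) shows that the infeasibility of one integer demand vector survives contraction to a size depending only on the total demand.

In Section 2 we describe a recursive construction in which the turns of one commodity are balanced by turns of another. Each step adds a constant amount of terminal capacity and at least squares a denominator. In Section 3 we deduce the lower bounds $2^{\Omega(k)}$ on paths and $2^{\Omega(c)}$ on exact sparsifiers, using eight commodities. The first bound uses rational demands with long encodings. The second uses only capacities one and two, and allows the sparsifier arbitrary real capacities. We know of no earlier lower bound that is superpolynomial in $c$. In Section 4 we prove upper bounds that match up to a logarithmic factor in the exponent.

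## 2 A Recursive Construction

Following Sastry (1998), a path that ignores arc directions has an *out turn* at a node if both of its arcs there enter the node, and an *in turn* if both leave it. If an out turn and an in turn with equal flows meet at a node, then the total flow on entering arcs equals that on leaving arcs. We build graphs in which four commodities are balanced in this way. They are indexed by $i$ modulo 4.

**Definition 1** A *frame of length* $W$, where $100\le W\le102$, is a directed graph in which each node $v$ has a *time* $\pi(v)\in[0,1]$ and four *potentials* $u_i(v)$. Each arc goes from an earlier node to a strictly later one, and its *length* is the difference of the times. There are eight distinct terminals, $s_i$ at time 0 and $t_i$ at time 1, each incident with at most 12 arcs. The other nodes at times 0 and 1 form the *left* and *right walls*, and number at most 6000. We require the following.

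**(a)** Along any arc, each $u_i$ changes by at most the length of the arc. Further, $u_i(s_i)=-W/2$, $u_i(t_i)=W/2$, and $|u_i|\le(W-1)/2$ at all other nodes.

**(b)** Commodity $i$ has one unit of flow from $s_i$ to $t_i$, on paths that ignore arc directions. Along these paths $u_i$ increases by the length of every arc traversed. The *load* of an arc is the total flow of the four commodities on it. At every node with $0<\pi(v)<1$, the entering load equals the leaving load. The load incident with each terminal is 1.

**(c)** Each wall node $v$ has a *label* $i$ with $u_i(v)=0$. On each wall, the load incident with the nodes of each label totals $W-1$.

By (b), the loads form a directed flow from time 0 to time 1. The value of this flow equals the sum of load times length over all arcs. Every path in (b) has length $W$, so

$$\text{the loads form a flow of value } 4W. \tag{3}$$

A frame *has $h$ lanes* if its arcs are partitioned into $h$ directed paths.

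**Example 1.**

Take four disjoint paths of 101 arcs, with times $0,1,0,\dots,1$. Commodity $i$ uses path $i$. Its potential rises from $-101/2$ to $101/2$ on this path and is zero elsewhere. Give the wall nodes of path $i$ the label $i+1$. This is a frame of length 101.

□

The next lemma places two frames one after the other inside a new frame, so that they can share their lanes.

**Lemma 1** *Let $F_1,F_2$ be frames with lengths $W_1,W_2$ and at most $h$ lanes each. Let*

$$g=\Big(2+\frac1{W_1-1}+\frac1{W_2-1}\Big)^{-1}.$$

*For $M=100$ and for $M=101$, there is a frame of length $W=M+g/2$ with at most $h+O(1)$ lanes.*

**Proof**

*Step 1. Placing the two frames.* For $r=1,2$ let $x_r=g/(W_r-1)$. Then

$$x_1+x_2+2g=1. \tag{4}$$

Put

$$\alpha_1=g/2,\qquad \beta_1=\alpha_1+x_1,\qquad \alpha_2=\beta_1+g,\qquad \beta_2=\alpha_2+x_2=1-g/2 .$$

Map the times of $F_r$ linearly onto $[\alpha_r,\beta_r]$. Multiply its potentials by $x_r$ and its flows by $x_r/2$. From now on $F_r$ denotes this copy. At the two terminals of commodity $i$ in $F_r$ we have $u_i=\mp\gamma_r$, where $\gamma_r=(g+x_r)/2$. All other potentials in $F_r$ satisfy

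$$|u_i|\le g/2. \tag{5}$$

Create new terminals $s_i$ at time 0 and $t_i$ at time 1. Set $u_i(s_i)=-W/2$, $u_i(t_i)=W/2$, and set the other potentials at these nodes to zero.

*Step 2. Routes.* For each commodity $i$ and each $r$ we add three *routes*. A route consists of an *entry half* from $s_i$ to $F_r$ and an *exit half* from $F_r$ to $t_i$.

- The *through* route enters and leaves $F_r$ at the terminals of commodity $i$.
- The *left* route enters and immediately leaves at a left wall node of $F_r$ labelled $i$.
- The *right* route does the same at the right wall.

Each half is a path on new nodes whose times alternate between 0 and 1, with two exceptions. First, its end in $F_r$ has the time shown in the table. Second, an entry half has one excursion with times $0,\theta,0$, and an exit half has one with times $1,\theta',1$.

| Route | Entry half ends with times | Exit half begins with times | Length of each half | Flow | $p$ | $q$ |
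|---|---|---|---|---|---|---|
| through | $0,\alpha_r$ | $\beta_r,1$ | $W/2-\gamma_r$ | $x_r/2$ | $\alpha_r+\gamma_r$ | $\beta_r-\gamma_r$ |
| left | $0,\alpha_r$ | $\alpha_r,0$ | $W/2$ | $g/4$ | $\alpha_r$ | $-\alpha_r$ |
| right | $1,\beta_r$ | $\beta_r,1$ | $W/2$ | $g/4$ | $-\beta_r$ | $\beta_r$ |

For a left or right route, the arc of each half that meets $F_r$ is replaced by one arc for every node labelled $i$ on that wall. The route sends through each such node half of the node's load in $F_r$. By (c) this totals $\frac12\cdot\frac{x_r}{2}(W_r-1)=g/4$, as in the table.

Inserting a round trip between times 0 and 1 adds 2 to the length of a half. Adding up the arcs therefore shows that the stated lengths are attained when

$$2\theta\equiv W/2-p,\qquad 2\theta'\equiv1-W/2-q\pmod 2, \tag{6}$$

with $p$ and $q$ as in the table.

We have $0.495\le g\le0.5$ and $x_r<0.006$. Hence each $p$ and $q$ is within $0.02$ of a multiple of $1/4$, while $W/2$ is within $0.01$ of an odd multiple of $1/8$. The right sides of (6) are not integers, so they determine $\theta$ and $\theta'$ strictly between 0 and 1.

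*Step 3. Links.* An entry half has an out turn at time $\theta$, and an exit half has an in turn at time $\theta'$. To balance these, we match the six kinds of entry half with the six kinds of exit half.

| Entry half | Exit half | $p-q$ |
|---|---|---|
| through, $F_1$ | through, $F_1$ | $2\gamma_1-x_1=g$ |
| through, $F_2$ | through, $F_2$ | $2\gamma_2-x_2=g$ |
| left, $F_1$ | left, $F_1$ | $2\alpha_1=g$ |
| right, $F_2$ | right, $F_2$ | $-2\beta_2=g-2$ |
| left, $F_2$ | right, $F_1$ | $\alpha_2-\beta_1=g$ |
| right, $F_1$ | left, $F_2$ | $\alpha_2-\beta_1=g$ |

The two halves in each row carry equal flows. For each row and each $i$, take the entry half of commodity $i$, with its node $v$ at time $\theta$, and the exit half of commodity $i+1$, with its node $v'$ at time $\theta'$.

Add a path for commodity $i+2$ from $s_{i+2}$ to $t_{i+2}$, called a *link*, with the same flow as these halves. Its times alternate between 0 and 1, apart from an excursion $1,\theta,1$ through $v$ and a later excursion $0,\theta',0$ through $v'$. Its other inner nodes are new. Since $p-q\equiv g\equiv 2W\pmod2$, equation (6) shows that its length is congruent to

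$$1-2\theta+2\theta'\equiv-W+p-q\equiv W\pmod 2 .$$

We give it length exactly $W$.

Let the potential of each commodity increase by the arc length along its own halves and links. By the choice of lengths, this agrees with the values already assigned at the terminals and in $F_1,F_2$. Moving a round trip from one side of an excursion to the other changes the potential there by 2. We may thus arrange that

$$-u_i(v),\ u_{i+1}(v')\in[20,22],\qquad -u_{i+2}(v),\ u_{i+2}(v')\in[10,12]. \tag{7}$$

We make the same choices for all four values of $i$.

*Step 4. The remaining potentials.* Call the two halves and their link a *piece*, after removing the arcs that meet $F_1\cup F_2$. There are 24 pieces, and they meet only in terminals. Each piece is a tree with six leaves: four terminals, and two nodes adjacent to $F_1\cup F_2$.

Consider a piece with commodities $i,i+1,i+2$. For each of these commodities $j$, the potential $u_j$ is already defined on one path of the tree. If a node is at tree distance $t$ from the nearest node $o$ of this path, give it the value

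$$\operatorname{sign}(u_j(o))\,\max\{0,\,|u_j(o)|-t\}.$$

Here $o$ is $v$ or $v'$. Set $u_{i+3}=0$ on the whole piece. No potential changes faster than length within a piece.

By (7), the node $v$ is at distance at least 18 from both ends of its half, and so is $v'$. They are at distance at least 20 from each other and at least 38 from both ends of the link. Hence $u_j$ vanishes at every leaf that is not on the path of commodity $j$. In particular, the definitions agree at the terminals.

An arc joining a piece to $F_r$ has length at least $g/2$. The potential of its own commodity changes by exactly its length. Any other potential is zero at the end in the piece, and satisfies (5) at the other end. This proves the first part of (a). The bounds on $|u_i|$ follow from (5), (7) and the fact that the arcs at the new terminals have length 1.

*Step 5. Loads and walls.* The routes of commodity $i$ carry $(x_1+x_2)/2+g$ units, and its links carry the same amount. By (4) the total is one.

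The loads at $v$ and $v'$ are balanced by the link. At a left wall node of $F_r$, the two new arcs both enter the node, and each carries half of the load that leaves it inside $F_r$. The right wall is symmetric, and the through routes balance the terminals of $F_r$. This proves (b).

Each new terminal has 12 arcs. Each piece has fewer than 220 nodes, so there are fewer than 6000 wall nodes. Give the label $i+3$ to the wall nodes of a piece with commodities $i,i+1,i+2$. By (3), which uses only (a) and (b), the load incident with each wall is $4W-4$. The four labels receive equal shares, since the corresponding pieces and routes have identical times and flows. This proves (c).

*Step 6. Lanes.* Remove from the lanes of $F_1$ and $F_2$ the arcs incident with their terminals. These arcs lie at the ends of lanes, so what remains of each lane is a path or is empty.

Pair as many as possible of the remaining lanes of $F_1$ with those of $F_2$. For each pair, add an arc of load zero from the last node of the first lane to the first node of the second. Its length is at least $\alpha_2-\beta_1=g$, so (5) shows that (a) still holds. This gives at most $h$ lanes. The number of arcs not yet covered is bounded by an absolute constant, and we make each of them a lane.

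□

**Lemma 2** *For every $j\ge0$ there is a frame with $O(j+1)$ lanes whose length is a rational number with denominator at least $2^{2^j}$.*

**Proof**

We construct two frames at each stage, of lengths $W$ and $W+1$. For $j=0$, apply Lemma 1 to two copies of Example 1, once with each value of $M$. This gives $W=100+25/101$.

Given the pair at stage $j$, apply Lemma 1 to it with both values of $M$. Write $W-1=a/b$ in lowest terms. Then

$$g=\frac{a(a+b)}{2a^2+4ab+b^2}.$$

The denominator is congruent to $b^2$ modulo $a$, and to $-b^2$ modulo $a+b$. The fraction is therefore in lowest terms, and the new lengths $M+g/2$ have denominator greater than $b^2$.

□

## 3 Exponential Lower Bounds

Let $F$ be the frame of Lemma 2 at stage $j\ge1$, with length $W$ and $h=O(j)$ lanes. We turn it into an undirected network $G_j$.

Extend each lane $l$ by one edge at each end, to a new node $p_l$ at time 0 and a new node $q_l$ at time 1. Each new node copies the potentials of its neighbour. All edges of the extended lanes have capacity 2. Add four terminals $a,a',b,b'$. Join every $p_l$ to $a$ and $a'$, and every $q_l$ to $b$ and $b'$, by edges of capacity 1. Krauthgamer and Mosenzon (2023) use a similar attachment to four terminals to keep a commodity from leaving its intended route.

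The network has twelve terminals, and their total incident capacity is $O(h)$. For $0\le\eta\le1$ and $\lambda\ge0$, let $d(\eta,\lambda)$ consist of the following eight demands:

- $h-\eta$ for each of the pairs $ab$ and $a'b'$;
- $\eta$ for each of the pairs $aa'$ and $bb'$;
- $\lambda$ for each of the four pairs $s_it_i$.

Let $w_e$ be the difference of the times on a lane edge, and let $w_e=W$ on an edge at $a,a',b,b'$. At these prices the capacities of $G_j$ cost

$$Z=2h+4hW.$$

**Lemma 3** *(i) Any capacities on the edges of $G_j$ that carry $d(\eta,\lambda)$ cost at least $Z+4W\lambda-2\eta$.*

*(ii) The network $G_j$ carries $d(\eta,\lambda)$ if and only if $\lambda\le\eta/(2W)$.*

**Proof**

Regard $w$ as a length function, and set all potentials to zero at $a,a',b,b'$. Each $u_i$ changes by at most $w_e$ along every edge $e$. Hence every $s_it_i$ path has length at least $W$. Paths for $aa'$ and $bb'$ have length at least $2W$, and paths for $ab$ and $a'b'$ have length at least $2W+1$. The cost is therefore at least

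$$2(h-\eta)(2W+1)+4\eta W+4\lambda W=Z+4W\lambda-2\eta .$$

This proves (i), and also necessity in (ii).

For sufficiency let $\lambda=\eta/(2W)$. Route the pairs $s_it_i$ by the flows of $F$ multiplied by $\lambda$, and let $z$ be the resulting loads. Then $z\le4\lambda\le2$ on each arc.

An arc leaving a node at time 0 is the first arc of its lane, so we can extend its load back to $p_l$. We extend loads to the nodes $q_l$ in the same way, and put $z=0$ on the other end edges. By (3), $z$ is now a directed flow of value $4W\lambda=2\eta$ from the nodes $p_l$ to the nodes $q_l$.

Two units on every lane form another such flow. Hence $2-z$ is a nonnegative flow of value $2(h-\eta)$. Give half of it to $ab$ and half to $a'b'$.

If $z_l$ is the value of $z$ on the lane edge at $p_l$, then the edges $ap_l$ and $a'p_l$ each have $z_l/2$ units of capacity left. Send this amount along $a,p_l,a'$. The total is $\eta$. The pair $bb'$ is routed in the same way.

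□

The denominator of $1/(2W)$ is at least the numerator of $W$, and hence at least $2^{2^j}$. We compare this with the fact that an $N\times N$ matrix with entries $0,\pm1$ has determinant at most $N!$ in absolute value.

**Theorem 1** *For every $j\ge1$ there is an instance of $OFMC$ with eight commodities, rational demands and $k=O(j)$, in which every optimal solution has positive flow on at least $2^{j/2}$ paths.*

**Proof**

Use the graph $G_j$, the prices $w$ and the demands $d(1,1/(2W))$. Then $k=2h+4$, and by Lemma 3 the optimal cost is $Z$.

Suppose that an optimal solution $(y,f)$ uses $N$ paths. Fix $y$, allow only these paths, and maximise $\lambda$ subject to carrying $d(1,\lambda)$. By Lemma 3(i) the maximum is exactly $1/(2W)$. This linear program has $N+1$ nonnegative variables, coefficients $0,\pm1$ and integer right hand sides. Cramer's rule at an optimal vertex gives $(N+1)!\ge2^{2^j}$. Since $(N+1)!\le2^{N^2}$, the result follows.

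□

The next proof uses the observation of Krauthgamer and Mosenzon (2023) that the size of a network restricts the slopes of its demand polytope, whatever its capacities are.

**Theorem 2** *The network $G_j$ has twelve terminals, capacities one and two, and terminal capacity $c=O(j)$. Every exact flow sparsifier of $G_j$, with arbitrary nonnegative real capacities, has $\Omega(2^{j/4})$ nodes.*

**Proof**

Let the sparsifier have $n$ nodes, and merge its parallel edges. For fixed $\eta\in[0,1]$, maximise $\lambda$ subject to carrying $d(\eta,\lambda)$ in the sparsifier. By Lemma 3(ii) the maximum is $\eta/(2W)$.

The arc formulation of this problem has $N\le8n^2$ nonnegative variables and coefficients $0,\pm1$. Its right hand side has the form $r+\eta r'$, where $r'$ is an integer vector. For each $\eta$, an optimal vertex is determined by $N$ linearly independent tight constraints. There are finitely many choices of these constraints, so one choice serves two different values of $\eta$.

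Subtract the two systems and apply Cramer's rule. The vector $r$, which contains the capacities, cancels. We find that $1/(2W)$ is an integer divided by a determinant of absolute value at most $N!$. Hence $2^{N^2}\ge N!\ge2^{2^j}$, and $8n^2\ge2^{j/2}$.

□

## 4 Nearly Matching Upper Bounds

In this section the network is undirected and has integer capacities. We replace each edge by parallel edges of capacity one.

The *ports* of a node set $X$ are the edges with exactly one end in $X$, and $\delta(X)$ is their number. We use the standard inequalities

$$\delta(X\cap Y)+\delta(X\cup Y)\le\delta(X)+\delta(Y), \tag{8}$$

$$\delta(X\setminus Y)+\delta(Y\setminus X)\le\delta(X)+\delta(Y). \tag{9}$$

A *request* on $X$ assigns demands to pairs of ports, with a total of at most one at each port. It is to be routed within $X$, between the inner ends of the ports. Give each port two *slots*. A *pairing* is a perfect matching of the slots, and it asks for half a unit between matched slots.

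A set with $c$ ports is a *hub* if each of its pairings can be routed on at most $c^6$ walks. This is a version without congestion of the routers of Chuzhoy (2012).

Requests form a fractional matching polytope, whose vertices are half integer (Balinski (1965)). Each vertex extends to a pairing. By Carathéodory's theorem, a hub can therefore route every request on at most $c^8$ walks. It follows that contracting a hub that contains no terminal does not change the feasible demands.

Fix a set $S$ with $c\ge2$ ports. Call $X\subseteq S$ *thin* if $\delta(X)<c$, and *tight* if $\delta(X)=c$. A nonempty connected set $A\subseteq S$ is *linked* if no thin set contains it. By Menger's theorem, there are then $c$ edge disjoint paths from the ports of $S$ to $A$. By (8), the tight sets containing $A$ are closed under union and intersection.

We show that polynomially many disjoint linked sets make $S$ a hub. The first step is to spread a request over many linked sets, as Chuzhoy does. The condition in the following lemma lets us do so without exceeding any capacity.

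Let $Q$ be a set of ports of $S$. An edge inside $S$ is *$Q$-critical* for $A$ if it is a port of a tight set that contains $A$ and has all of $Q$ among its ports.

**Lemma 4** *Consider a request on $S$ whose demands are multiples of $1/(2c)$ and total at most $1-1/(2c)$ at each port in $Q$. Suppose that there are $(2D+1)c^3$ disjoint linked sets. Suppose also that, for each of them, at most $D$ of the sets contain both ends of one of its $Q$-critical edges. Then the request can be routed on walks that each carry $1/(2c^5)$ units.*

**Proof**

Let $\xi=1/(2c^2)$, and fix one of the sets $A$. Give its $Q$-critical edges capacity 1 and the other edges capacity $1-\xi$. We claim that all ports can simultaneously send their total demands to $A$.

Let $A\subseteq X\subseteq S$, and suppose that $p$ ports of $S$ are not ports of $X$. At least $p$ edges join $X$ to $S\setminus X$. If there are more than $p$, their capacity is at least $(p+1)(1-\xi)\ge p$. If there are exactly $p$ and one of the $p$ ports is in $Q$, then the supply outside $X$ is at most $p-1/(2c)\le p(1-\xi)$. In the remaining case all $p$ edges are $Q$-critical. The claim follows from the maximum flow theorem, and the flow decomposes into paths of $\xi$ units that stop on reaching $A$.

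A directed graph with out-degrees at most $D$ can be coloured with $2D+1$ colours. We can therefore choose $c^3$ of the sets so that none contains an edge that is $Q$-critical for another. Send a fraction $1/c^3$ of the request to each chosen set, and join the ends of corresponding paths inside that set. An edge inside a chosen set carries at most $(1-\xi)+(c/2)/c^3=1$, and every other edge carries at most one.

□

When Lemma 4 does not apply, we shall find many nested tight sets. A *ladder* is a chain of tight sets $S=X_0\supset X_1\supset\dots\supset X_L$ whose last member contains a linked set. Fix $c$ edge disjoint paths from the ports of $S$ to that linked set, and call them *rails*. Each rail uses exactly one port of each $X_j$.

The sets $X_{j-1}\setminus X_j$ are *layers*, and a union of consecutive layers is a *run*. A rail meets a run in a subpath, possibly empty, and all ports of a run lie on rails. Hence a component of a run that meets $t$ rails has $2t$ ports.

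A *rung* is a path within one layer that joins two rails and uses no rail edge. It may be a single node. The rails that meet one component of a layer are connected to one another by rungs.

We move *tokens* of half a unit inward along the rails, two on each rail. In each layer we may choose one rung and use it to exchange a token on one rail with a token on the other. This respects all capacities.

**Lemma 5** *Suppose that a component $Y$ of a run meets exactly $c/2$ rails. Suppose that $16c^6$ layers of the run each have a component meeting all of these rails. Then $Y$ is a hub.*

**Proof**

Call these layers *good*. There are $c$ token positions on the rails of $Y$. We first show that $8c^6$ good layers can realise every permutation of the positions.

In a good layer, the available transpositions, including those within a rail, form a connected graph on the positions. Every permutation is a product of at most $c^2$ of them, as we see by filling the leaves of a spanning tree one at a time.

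Let $\mu$ be a probability distribution on the permutations realisable so far, and let $\nu$ be uniform on all permutations. Since $\nu$ is the average of the translates of $\mu$, the triangle inequality gives an available transposition $\tau$ with $\|\mu-\mu\tau\|_2\ge\|\mu-\nu\|_2/c^2$. Applying $\tau$ with probability one half gives a distribution $\mu'$ with

$$\|\mu'-\nu\|_2^2=\|\mu-\nu\|_2^2-\tfrac14\|\mu-\mu\tau\|_2^2\le\Big(1-\frac1{4c^4}\Big)\|\mu-\nu\|_2^2 .$$

After $8c^6$ good layers, the distance to $\nu$ is at most $e^{-c^2}<1/c!$. Every permutation then has positive probability.

Now consider a pairing on $Y$. The number of pairs with both slots at the outer end equals the number with both slots at the inner end. Match these two kinds of pairs.

Use the first half of the good layers to place the two tokens of each outer pair on a common rail. Use the second half to deliver them to the corresponding inner pair, and to deliver every other token to its partner. The two walks of an outer pair share a node between the two halves. Cutting and rejoining them there connects both the outer pair and the inner pair. This routes the pairing on $c$ walks.

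□

**Lemma 6** *There is a number $m=O(c^{14})$ such that $S$ is a hub whenever it contains $m$ disjoint linked sets.*

**Proof**

Put

$$L_1=2c^2+1,\qquad L_2=(2c+1)c^3,\qquad L=32c^6(L_1+L_2),$$

$$D=c(3L+1),\qquad m=(2D+1)c^3.$$

If Lemma 4 applies with $Q=\emptyset$, we are done. Otherwise, more than $D$ of the sets contain edges that are $\emptyset$-critical for one set $A^*$.

Take a maximal chain $S=X'_0\supset X'_1\supset\cdots$ of tight sets containing $A^*$. Every edge that is $\emptyset$-critical for $A^*$ is a port of a member of the chain. Indeed, suppose that a tight set $X\supseteq A^*$ separates two nodes of $X'_{t-1}\setminus X'_t$. Then $X'_t\cup(X\cap X'_{t-1})$ extends the chain. If $X$ separates two nodes of the last member, its intersection with that member extends the chain.

Thus more than $D$ of our sets are split by members of the chain. Each is split over an interval of indices. Each index lies in at most $c$ intervals, since a split set contains a port of the member that splits it. Discard the intervals that contain the last index, and widen the others by one at each end. More than $3cL$ intervals remain, and each index lies in at most $3c$ of them. Hence $L$ of them are pairwise disjoint. Their right ends define a ladder with $L$ layers, each of which contains a linked set.

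A component that contains a linked set is not thin. Each layer therefore has a component meeting at least $c/2$ rails. Divide the layers into $L_1+L_2$ runs of $32c^6$ layers each.

**Case 1.** *In some run, every component meets at most $c/2$ rails.*

Each layer of this run has a component with exactly $c/2$ rails, and these are all the rails of a component of the run. The run has at most two such components. Hence one of them, say $Y$, satisfies Lemma 5 and contains a linked set. There are $c$ edge disjoint paths from the ports of $S$ to the $c$ ports of $Y$. They transfer any pairing on $S$ to a pairing on $Y$, so $S$ is a hub.

**Case 2.** *Every run has a component meeting more than $c/2$ rails.*

Regard each run as a single layer, and renumber the sets $X_j$ accordingly. Let $R_{s,t}$ be the set of pairs of rails $(p,q)$ such that exchanges can move a token from the port of $X_s$ on $p$ to the port of $X_t$ on $q$.

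The sets $R_{0,j}$ increase with $j$, and the sets $R_{j,L_1}$ decrease. Each sequence changes at most $c^2$ times. For some $1\le j\le L_1$ we therefore have

$$R_{0,j-1}=R_{0,j},\qquad R_{j-1,L_1}=R_{j,L_1}.$$

By the first equation, the set of rails that $p$ reaches in $R_{0,j}$ is closed under the rungs of layer $j$. By the second, so is the set of rails that reach $q$ in $R_{j,L_1}$. These sets contain $p$ and $q$ respectively. Let $H$ be the set of rails of a component of layer $j$ with $|H|>c/2$. It follows that $H\times H$ is contained in both $R_{0,j}$ and $R_{j,L_1}$.

Consider a pairing on $S$, and start a token at each slot. More than half of the tokens start on $H$, so two partners start on rails $p,q\in H$. Move the first partner by exchanges until it first reaches $q$, leaving the second in place. The two tokens now share a node, and we join their walks. This leaves a vacant position on $q$ at the port of $X_j$.

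By further exchanges, we can move the vacancy to any prescribed rail of $H$ at the ports of $X_{L_1}$. Average $c$ such routings, chosen so that every rail of $H$ receives the vacancy at least once. What remains is a request on $S'=X_{L_1}$ in multiples of $1/(2c)$. It totals at most $1-1/(2c)$ at each port in the set $Q$ of ports on $H$.

We apply Lemma 4 in $S'$ to the $L_2$ linked sets of the remaining layers. For one such set $A$, let $X$ be the smallest tight subset of $S'$ that contains $A$ and has all of $Q$ among its ports. Every $Q$-critical edge for $A$ has an end in $Y=S'\setminus X$.

Since $|Q|>c/2$, the set $Y$ has $t<c/2$ of the ports of $S'$. Since $X$ is tight, $\delta(Y)=2t<c$. A linked set that meets $Y$ cannot lie inside $Y$, so it contains a port of $Y$. Fewer than $c$ of the disjoint linked sets can do so.

Lemma 4 therefore applies with $c$ in place of $D$. Together with the first $L_1$ layers, it routes the pairing on $c^6$ walks of $1/(2c^5)$ units each.

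□

**Lemma 7** *A connected set with at most $c$ ports can be partitioned into $2^{O(c\log c)}$ hubs, each with at most $c$ ports.*

**Proof**

Let $N(c)$ be the largest number of hubs needed. A set with at most one port is a hub. Let $S$ have exactly $c\ge2$ ports, and suppose that it is not a hub.

No single node of $S$ is linked, since every pairing could be routed through such a node. Hence $S$ is covered by thin sets. If two of them overlap, then (9) lets us remove the overlap from one of them while keeping it thin. Thus $S$ has a partition into thin sets. Choose one that minimises the sum of $\delta(X)$ over its parts. Splitting parts into components does not change this sum, so we may assume that all parts are connected.

We claim that the union of two adjacent parts $X,X'$ is linked. Otherwise, let $Y\subseteq S$ be a superset of $X\cup X'$ with the fewest ports. Then $Y$ is thin, and $\delta(Y)<\delta(X)+\delta(X')$. For any other part $X''$ we have $\delta(Y\setminus X'')\ge\delta(Y)$, and so $\delta(X''\setminus Y)\le\delta(X'')$ by (9). The set $Y$ and the nonempty sets $X''\setminus Y$ form a better partition, which is a contradiction.

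By Lemma 6, the adjacency graph of the parts has no matching of size $m$. This graph is connected and its degrees are less than $c$, so it has at most $2mc$ nodes. Hence $N(c)\le O(c^{15})\,N(c-1)$.

□

**Theorem 3** *Every undirected network with integer capacities and terminal capacity $c$ has an exact flow sparsifier with $2^{O(c\log c)}$ nonterminal nodes. It is obtained by deleting components without terminals and contracting sets of nonterminals.*

**Proof**

After the deletion, the nonterminals induce at most $c$ components, each with at most $c$ ports. Apply Lemma 7 to each component and contract the hubs.

□

**Theorem 4** *For arbitrary positive real demands, every feasible design $y$ of $OFMC$ has a feasible routing on $2^{O(k\log k)}$ paths. The flow on each path can be taken to have the form*

$$\Big(a_0+\sum_i a_id_i\Big)\Big/q,$$

*where the $a_i$ are integers and the common denominator $q$ is a positive integer at most $2^{2^{O(k\log k)}}$.*

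**Proof**

Move each end of commodity $i$ to a new terminal, attached to the old one by $\lceil d_i\rceil$ edges. The terminal capacity is now $c=2k$. Contract the hubs as in Theorem 3. Each hub has at most $c$ ports, so the contracted network has $2^{O(k\log k)}$ edges. A basic solution of (1) and (2) in this network uses $2^{O(k\log k)}$ paths.

Expand the hubs one at a time. The paths through a hub define a request, which the hub routes on at most $c^8$ walks. For each pair of ports, match the outside flows to the inside walks greedily, exhausting one or the other at each step. This increases the number of walks by at most $c^8$. After expanding all hubs and shortening walks to paths, we have $N=2^{O(k\log k)}$ paths.

Finally, take a vertex of the system (1), (2), $f\ge0$ restricted to these $N$ paths. Cramer's rule gives the stated form with $q\le N!$.

□

## 5 Conclusions and Further Research

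The short description of optimal solutions that is available for one commodity does not extend to eight commodities on an undirected network. Without flow costs, the number of paths needed is still independent of the size of the network, but in the worst case it lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$. For integer capacities, the worst case size of an exact flow sparsifier likewise lies between $2^{\Omega(c)}$ and $2^{O(c\log c)}$.

Several questions remain. We do not know whether the logarithm in the upper bounds can be removed, or whether three commodities suffice for the lower bounds. Four of the demands in Theorem 1 equal a rational number with at least $2^j$ bits, and it would be of interest to obtain the same conclusion with small denominators. Finally, the exchanges in Section 4 use edges in both directions and may lengthen paths. Our upper bounds therefore do not cover directed networks or flow costs.
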